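# The Optimal Trade-off between Gradients and Sampled Hessians in Accelerated Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex average of many smooth, possibly nonconvex functions, by methods that evaluate the gradient exactly and sub-sample the Hessian. We determine, up to logarithmic factors, the smallest error attainable with $T$ gradients and a total of $N$ component Hessians. For fixed problem constants it is $T^{-7/2}+T^{-2}N^{-1/2}$. Thus an entire run needs only about as many samples as a method with fresh samples spends on one iteration, and one sample per iteration already gives the rate $T^{-5/2}$. For linear models the optimal error is $T^{-9/2}+T^{-5/2}(T+N)^{-1/2}$. It improves to $T^{-9/2}+T^{-2}(T+N)^{-1}$ when the losses are convex, and in that case logarithmically many sub-sampled Hessian matrices suffice. The output of our algorithm is accurate for every outcome of the sampling. The lower bounds on $N$ hold for arbitrary randomized methods, already for least squares and for the shifted quadratics that arise in principal component analysis.

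## 1 Introduction

We study the finite-sum problem
$$f^*:=\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac\omega2\|x\|^2+\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Here $f$ is convex, the components $f_i$ are smooth but need not be convex, $\omega\ge0$ is known, and $n$ is very large. A central special case is the *linear model*
$$f_i(x)=\phi_i(a_i^\top x),\tag{2}$$
with univariate losses $\phi_i$.

Chen, Jiang, Lin and Zhang (2018) designed an accelerated cubic Newton method for these problems that keeps the gradient exact and sub-samples the Hessian. It needs $O(\epsilon^{-1/3})$ iterations with high probability. For convex components it needs $O(\epsilon^{-5/6}\log\epsilon^{-1})$ iterations even if the sampling fails. Later work on inexact Hessians reduced the iteration count to the optimal $O(\epsilon^{-2/7})$.

The purpose of sub-sampling, however, is to save Hessian evaluations. In these analyses the sample size is only a sufficient condition for one accurate Hessian, and it is paid again at every iteration. This leaves the basic question open:

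> *How many component Hessians must be evaluated, over the whole run, to reach accuracy $\epsilon$ with $T$ gradients?*

We answer it for both (1) and (2). Suppose that each $f_i$ depends on at most $k$ linear forms, so that $k=d$ is the general problem and $k=1$ is the linear model. Suppose that each $\nabla^2f_i$ is bounded by $L$ and is $\rho$-Lipschitz, and that $f$ has a minimizer of norm at most $R$. A $(T,N)$-method uses $T$ values and gradients of $f$ and $N$ component Hessians (Definition 2.2).

**Theorem 1.1.** *Let $T,N\ge1$ and $\theta=\min\{1,k/T\}$. Define $\mathcal E$ as follows.*

*(a) For possibly nonconvex components with $\rho R\le L$,*
$$\mathcal E=\frac{\theta\rho R^3}{T^{7/2}}+\frac{LR^2}{T^2}\min\Big\{\theta,\sqrt{\frac\theta N}\Big\}.$$

*(b) For linear models with convex losses and arbitrary $\rho$,*
$$\mathcal E=\min\Big\{\frac{\rho R^3}{T^{9/2}},\frac{LR^2}{T^3}\Big\}+\frac{LR^2}{T^2(T+N)}.$$

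*In both cases Algorithm 1 attains error $O(\mathcal E)$, and with high probability it uses $\tilde O(T)$ gradients and $\tilde O(N)$ component Hessians. Conversely, every $(T,N)$-method has error $\tilde\Omega(\mathcal E)$ with probability at least $1/2$ on some instance whose dimension is polynomial in $T$ and $\log N$.*

If $\rho R>L$, our two bounds in case (a) differ by at most a further factor $\rho R/L$, which does not depend on $T$ or $N$. For fixed constants we therefore obtain the following, up to logarithms.

| Problem | Optimal error | Optimal $N$ for accuracy $\epsilon$ | Range of $T$ |
|---|---|---|---|
| General sum | $T^{-7/2}+T^{-2}N^{-1/2}$ | $\epsilon^{-2}T^{-4}$ | $\epsilon^{-2/7}\lesssim T\ll\epsilon^{-1/2}$ |
| Linear model | $T^{-9/2}+T^{-5/2}(T+N)^{-1/2}$ | $\epsilon^{-2}T^{-5}$ | $\epsilon^{-2/9}\lesssim T\ll\epsilon^{-1/3}$ |
| Linear model, convex losses | $T^{-9/2}+T^{-2}(T+N)^{-1}$ | $\epsilon^{-1}T^{-2}$ | $\epsilon^{-2/9}\lesssim T\ll\epsilon^{-1/3}$ |

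For a general sum, the iteration count $\epsilon^{-1/3}$ thus costs $\tilde\Theta(\epsilon^{-2/3})$ samples in total. For comparison, the sample size of Chen et al. (2018) is proportional to $\|\nabla f\|^{-2}$, which is about $\epsilon^{-1}$ per iteration at their stopping threshold. The optimal iteration count $\epsilon^{-2/7}$ costs $\tilde\Theta(\epsilon^{-6/7})$ samples. The last two rows show that nonconvex losses are polynomially more expensive than convex ones, although $f$ is convex in both cases.

### 1.1 Examples

Regularized least squares and logistic regression are linear models with convex losses. The support vector machine with loss $1-\tanh(t)$ has nonconvex losses, and its objective is convex when $\omega$ is large enough. The shift-and-invert approach to principal component analysis (Garber and Hazan, 2015) minimizes convex quadratics with Hessian
$$\omega I-\frac1n\sum_{i=1}^na_ia_i^\top .$$
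Our hard instance for nonconvex components has this form, apart from a small fraction of correcting terms. Losses with $k$ outputs, such as multiclass losses, give the intermediate values of $k$.

### 1.2 Related Works

With exact Hessians, Nesterov (2008) obtained the bound $O(\epsilon^{-1/3})$, and Monteiro and Svaiter (2013) obtained $\tilde O(\epsilon^{-2/7})$. The logarithm was removed by Carmon et al. (2022) and by Kovalev and Gasnikov (2022), matching the lower bound of Arjevani et al. (2019).

Inexact and stochastic Hessians were studied by Ghadimi et al. (2017), Xu et al. (2020) and Agafonov et al. (2024, 2026), among others. For Hessian error $\zeta$, the optimal complexity is $\Theta((\zeta/\epsilon)^{1/2}+\epsilon^{-2/7})$ (L. Chen et al., 2026). With fresh samples this gives $N=\tilde O(\epsilon^{-2}T^{-3})$, and the rate $T^{-2}$ for a bounded batch size. We reduce this sample count by a factor $T$ and prove that no further reduction is possible. The lower bound for $\zeta$-inexact Hessians allows adversarial errors, so it does not bound the number of samples.

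Lazy methods (Doikov et al., 2023) reuse an exact Hessian for $m$ iterations. Zhang et al. (2026a) showed that the optimal iteration count is then $\tilde\Theta(m+m^{1/7}\epsilon^{-2/7})$. This is the closest known trade-off, but it counts full Hessians. It implies that for general convex functions, logarithmically many Hessians give $\epsilon^{-1/3}$ and no better exponent. For linear models with convex losses we obtain $\epsilon^{-2/9}$ from logarithmically many sub-sampled Hessians. Tsedenov and Kovalev (2026) and Zhang et al. (2026b) study an incremental oracle, for which the complexity grows with $n$. Our bounds do not depend on $n$.

Liu et al. (2023) exploited the bounded trace of the Hessian of a linear model, and obtained the exponent $1/3$ for least squares with gradients alone. Karmarkar et al. (2026) solve matrix games by learning a low-rank model from failed steps and amortizing this cost with a multi-point outer loop. Our Lemmas 4.4 and 4.5 play similar roles.

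Several of our tools are adapted from earlier work:

- The recursive estimator is that of Nguyen et al. (2017) and Fang et al. (2018). Zhou and Gu (2020) applied it to Hessians in nonconvex optimization.
- The outer loop combines a regularized version of the inscribed ellipsoid method (Tarasov et al., 1988) with space dilation (Shor, 1970). Its step radius is the one from ball acceleration (Carmon et al., 2020).
- The analysis of adaptive queries to a Wishart matrix follows Braverman et al. (2020) and Chewi et al. (2023). The new difficulty is that the method also sees many noisy samples of the hidden matrix. We resolve it by tilting the prior so that the posterior is again a Wishart law, conditioned on a likely event.

### 1.3 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M^2=v^\top Mv$. The notation $\pm A\preceq M$ means $-M\preceq A\preceq M$. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide factors polylogarithmic in $T$, $N$, $d$, $1/\epsilon$ and the inverse failure probability.

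Section 2 gives the assumptions and two sampling lemmas, and Section 3 describes the algorithm. Sections 4 and 5 contain its probabilistic and worst-case analyses. Section 6 proves the lower bounds and Theorem 1.1. All lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Assumptions

**Assumption 2.1.** The function $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. Each $f_i$ is twice differentiable, and for all $x,y$,
$$\|\nabla^2f_i(x)\|\le L_i,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho_i\|x-y\|,\qquad f_i(x)=f_i(\Pi_ix),$$
where $L_i>0$ and $\Pi_i$ is an orthogonal projector of rank at most $k$. We write $\bar L,\bar\rho$ for the averages of the $L_i$ and the $\rho_i$, and assume $\omega\le\bar L$.

We speak of *convex losses* when (2) holds with every $\phi_i$ convex. We then normalize $\|a_i\|=1$ and take $\Pi_i=a_ia_i^\top$.

A method knows $n,k,\omega,R$ and the bounds $L_i,\rho_i$, but not the $\Pi_i$. In Theorem 1.1 and Section 6, $L_i=L$ and $\rho_i=\rho$ for all $i$, and $n$ is unrestricted.

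**Definition 2.2.** A *$(T,N)$-method* is an adaptive randomized algorithm that makes at most $T$ *queries* and at most $N$ *requests*. A query at $x$ returns $f(x)$ and $\nabla f(x)$. A request returns $\nabla^2f_i(x)$ for an index $i$ and a previously queried point $x$, both chosen by the method. All queries and the output lie in the ball $\|x\|\le7R$.

The restriction to a ball is used only in Theorem 6.4, where any fixed multiple of $R$ would do.

Our algorithm tolerates large Hessian errors as long as they are confined to about $T$ directions. Call a family of symmetric matrices *$\zeta$-small* if there is a single $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le T$ such that every member $\Xi$ satisfies $\pm\Xi\preceq\zeta(I+\Gamma)$. The sum of a $\zeta_1$-small and a $\zeta_2$-small family is $(\zeta_1+\zeta_2)$-small.

Let $\theta=\min\{1,k/T\}$. Every convex combination $\Sigma$ of the $\Pi_i$ has $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$. Hence
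$$\Sigma\preceq\theta(I+\Gamma),\qquad\text{where }\Gamma=(T/k)\Sigma\text{ and }\operatorname{tr}\Gamma\le T.\tag{3}$$

### 2.2 Random Sampling

For a collection $\mathcal S$ of independent indices drawn with probabilities $p_i$, let
$$H_{\mathcal S}(x)=\omega I+\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\frac{\nabla^2f_i(x)}{np_i}.$$

The first lemma estimates the Hessian along a whole path of length $O(R)$ at the price of a single estimate. Put $\Lambda=\bar L+\bar\rho R$ and $p_i=(L_i+\rho_iR)/(n\Lambda)$. For powers of two $N$ and $T$, let $b=\max\{1,N/T\}$ and $\tau=\max\{1,T/N\}$. Given points $y_0,y_1,\dots$, set $H_0=H_{\mathcal S_0}(y_0)$ with $|\mathcal S_0|=N$, and
$$H_j=\begin{cases}H_{j-\tau}+H_{\mathcal S_j}(y_j)-H_{\mathcal S_j}(y_{j-\tau}),\quad|\mathcal S_j|=b,&\text{if }\tau\text{ divides }j,\\H_{j-1},&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 2.3.** *Suppose that there are at most $26T$ points, that $y_j$ is chosen before $\mathcal S_j$ is drawn, and that $\|y_j-y_{j-1}\|\le10R/T$. Then (4) makes $O(N)$ requests. If*
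$$N\ge C\Big(\frac{\theta\Lambda^2}{\zeta^2}+\frac\Lambda\zeta\Big)\log\frac{2d}\delta,$$
*then with probability at least $1-\delta$ the family $\{H_j-\nabla^2f(y_j)\}_j$ is $\zeta$-small.*

For convex losses we need only a standard relative estimate at one point.

**Lemma 2.4.** *Suppose that the losses are convex, $p_i=L_i/(n\bar L)$, $\lambda>0$ and $|\mathcal S|\ge C(\bar L/\lambda)\log(2d/\delta)$. Then with probability at least $1-\delta$,*
$$\pm\big(H_{\mathcal S}(x)-\nabla^2f(x)\big)\preceq\tfrac19\big(\nabla^2f(x)+\tfrac\lambda5I\big).$$

Both schemes reduce to uniform sampling when the bounds $L_i,\rho_i$ do not depend on $i$.

## 3 An Accelerated Sub-Sampled Newton Method with Cuts and Dilations

### 3.1 The Algorithm

The method runs in phases, each of which halves an upper bound $\Delta$ on the optimality gap. It has two variants. The *tracking* variant applies under Assumption 2.1. The *frozen* variant applies to convex losses and uses one Hessian matrix per phase. We assume $\epsilon<\bar LR^2$ and put $K=\lceil\log_2(\bar LR^2/\epsilon)\rceil$.

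> **Algorithm 1.** Input: $\epsilon$, $\delta\in(0,1)$ and a power of two $T$.
>
> 1. Set $x=0$ and $\Delta=\bar LR^2$.
> 2. While $\Delta>\epsilon$: run Phase$(x,\Delta,T)$ and replace $x$ by its last iterate. If the phase completed, halve $\Delta$. If it aborted, double $T$.
> 3. Return $x$.

**Parameters of a phase.** Put
$$\gamma=\frac R{\sqrt T},\qquad r=\frac\gamma T,\qquad\eta=\frac\Delta{4T},\qquad\lambda=\frac\eta{r^2}=\frac{\Delta T^2}{4R^2}.$$
A phase maintains an iterate $x$, a polyhedron $\mathcal K$ and a matrix $B\succeq I$.

**Choosing the base point.** For $Q\succ0$, define
$$\mathrm{El}(z,Q)=\{z+\gamma Q^{1/2}v:\|v\|\le1\},\qquad\Phi(z,Q)=\frac{\|z\|^2}{\gamma^2}+\operatorname{tr}Q-d-\log\det Q.$$
Let $\Phi(\mathcal K)$ be the minimum of $\Phi(z,Q)$ subject to $\mathrm{El}(z,Q)\subseteq\mathcal K$. The minimum is attained when $\mathcal K$ has nonempty interior, and we call the point $z$ of a minimizing pair the *center* of $\mathcal K$. Finding it is a convex program in $(z,Q^{1/2})$ and needs no oracle call.

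The base point of an iteration is $y=(1-1/T)x+z/T$. A phase continues only while $\Phi(\mathcal K)\le3T$, so that always $\|z\|\le2R$.

**Outcomes of an iteration.** Given a Hessian model $H$, a step routine returns one of three outcomes.

- A *success* is a point $u$ with $f(u)\le f(x)-\eta/2$.
- A *cut* is a point $u$ whose gradient $g=\nabla f(u)$ satisfies
$$f(u)+g^\top(y-u)-r\|g\|_{B^{-1}}\ge f(x)-2\eta.\tag{5}$$
- A *dilation* is a step $s\ne0$ from a point $w$, together with a matrix $P\succ0$, such that
$$e:=\nabla f(w+s)-\nabla f(w)-Hs\quad\text{satisfies}\quad\|e\|_{P^{-1}}>\tfrac12\|s\|_P.\tag{6}$$

In (6) we have $e=\Xi s$ for the *error matrix* $\Xi=\int_0^1\nabla^2f(w+ts)\,dt-H$.

For an integer $l\ge1$, let $l^-$ be $l$ minus the largest power of two that divides $l$.

> **Algorithm 2: Phase$(x,\Delta,T)$.** Set $\mathcal K=\mathbb R^d$, $B=I$, $l=0$ and $x_0=x$. Repeat:
>
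> 1. Compute $z$, $y$ and $H$, and call the step routine.
> 2. *Success.* Increase $l$ by one. In the tracking variant, let $x_l=u$. In the frozen variant, let $x_l$ be whichever of $u$ and $(u+x_{l^-})/2$ has the smaller value of $f$. Set $x=x_l$.
> 3. *Cut.* If $g=0$, the phase is complete. Otherwise replace $\mathcal K$ by $\mathcal K\cap\{v:g^\top(v-z)\le0\}$. If now $\Phi(\mathcal K)>3T$, the phase is complete.
> 4. *Dilation.* Let the columns of $U$ be a $B$-orthonormal basis of $\operatorname{span}\{s,P^{-1}e\}$. Replace $B$ by $B+BUU^\top B$. If this was dilation number $T+1$, abort.

**Constructing the Hessian model.** If $\theta\bar L\le\lambda/40$, the phase is called *sample-free* and uses $H=\omega I$. Otherwise:

- The tracking variant applies (4) to the successive base points. It takes the smallest power of two $N$ allowed by Lemma 2.3 for $\zeta=\lambda/16$ and failure probability $\delta/K$.
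- The frozen variant uses $H=H_{\mathcal S}(x_0)$ throughout the phase. It takes the smallest sample allowed by Lemma 2.4 for failure probability $\delta/K$.

**Computing the step.** The tracking variant takes one trust-region Newton step.

> **Algorithm 3.**
>
> 1. Let $s$ minimize $\nabla f(y)^\top s+\frac12s^\top Hs$ subject to $\|s\|_B\le r$, and put $u=y+s$.
> 2. If $f(u)\le f(x)-\eta/2$, return a success. Otherwise, if (5) holds, return a cut. Otherwise return a dilation with $w=y$ and $P=\lambda B$.

In the frozen variant, $H$ is accurate only in a relative sense and serves as a preconditioner. Put
$$E(w)=f(w)-f(x)+2\eta,\qquad F_\mu(w)=E(w)+\frac\mu2\|w-y\|_B^2.$$

> **Algorithm 4.** Set $w=y$ and $\mu=\max\{E(y),\eta\}/(5r^2)$. Repeat:
>
> 1. If $f(\frac{x+w}2)\le f(x)-\eta/2$, return the success $u=\frac{x+w}2$.
> 2. If (5) holds with $u=w$, return this cut.
> 3. If $\|\nabla F_\mu(w)\|_{B^{-1}}\le\mu r$, halve $\mu$ and go to line 1.
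> 4. Put $P=H+\mu B$, $p=-P^{-1}\nabla F_\mu(w)$, $\alpha=\min\{\frac12,r/\|p\|_B\}$ and $s=\alpha p$. If (6) holds, return a dilation. Otherwise replace $w$ by $w+s$.

### 3.2 Overview of the Analysis

The upper bounds are proved in four steps.

1. Each cut raises $\Phi(\mathcal K)$ by a constant (Lemma 4.2).
2. Until the gap is halved, $\mathcal K$ contains $\mathrm{El}(x^*,B^{-1})$, whose potential is at most $3T$. Hence a completed phase halves the gap, however poor $H$ may be (Lemma 4.3).
3. Only the dilations depend on the quality of $H$. Their number is controlled by the trace of one matrix that dominates all error matrices (Lemma 4.4).
4. Such a matrix is supplied by Lemma 2.3 for the tracking variant and by Lemma 4.5 for the frozen variant.

## 4 Probabilistic Complexity

The five lemmas of this section hold for every outcome of the sampling.

**Lemma 4.1.** *Both step routines return a valid outcome. Every point that they query or return is within $5r$ of $y$, or is the midpoint of $x$ and such a point. Algorithm 3 makes two queries, and Algorithm 4 makes $O(K^2)$. Whenever Algorithm 4 passes line 1,*
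$$\mu\ge\lambda/5\qquad\text{and}\qquad f(x)+f(w)-2f\big(\tfrac{x+w}2\big)\le5\mu r^2.\tag{7}$$

**Lemma 4.2.** *If $z$ is the center of $\mathcal K$ and $g\ne0$, then*
$$\Phi\big(\mathcal K\cap\{v:g^\top(v-z)\le0\}\big)\ge\Phi(\mathcal K)+\tfrac15.$$

**Lemma 4.3.** *Suppose that a phase starts with $f(x)-f^*\le\Delta$ and $\|x\|\le7R$. Then it has at most $8T$ successes and at most $26T$ iterations, and all its queries and iterates have norm at most $7R$. If it completes, its last iterate satisfies $f(x)-f^*\le\Delta/2$. In the tracking variant, consecutive base points differ by at most $10R/T$.*

Since $f(0)-f^*\le\frac12(\omega+\bar L)R^2\le\bar LR^2$, and $f(x)$ never increases, the hypotheses of Lemma 4.3 hold in every phase by induction.

**Lemma 4.4.** *Suppose that there are $\nu>0$ and $M\succeq0$ such that every dilation of a phase has $P\succeq\nu B$ and $\pm\Xi\preceq\frac14P+M$. Then the phase has at most $8\operatorname{tr}M/\nu$ dilations. In particular, a sample-free phase never aborts.*

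The matrix $M$ may depend on the entire run. This matters in the next lemma, which shows that the averaging rule of Algorithm 2 confines the variation of the Hessian over a whole phase to one matrix of small trace.

**Lemma 4.5.** *Consider a phase of the frozen variant, and let $q=\log_2T+6$. There is $M\succeq0$ with*
$$\operatorname{tr}M\le72q^{3/2}\bar\rho r+\frac\Delta{320r^2}$$
*such that, at every dilation and for all $t\in[0,1]$,*
$$\pm\big(\nabla^2f(w+ts)-\nabla^2f(x_0)\big)\preceq\tfrac\mu8I+M.$$

We can now prove the two upper bounds.

**Theorem 4.6.** *Suppose that Assumption 2.1 holds and $\epsilon\ge32\,\theta\bar\rho R^3/T^{7/2}$. The tracking variant returns $x$ with $f(x)-f^*\le\epsilon$. With probability at least $1-\delta$, it makes $O(KT)$ queries and*
$$O\Big(\frac{\theta(\bar L+\bar\rho R)^2R^4}{\epsilon^2T^4}\log\frac{2dK}\delta\Big)$$
*requests.*

*Proof.* The accuracy of the output follows from Lemma 4.3. Consider a phase that uses the input value of $T$ and is not sample-free. Since $\|s\|\le r$,
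$$\pm\Big(\int_0^1\nabla^2f(y+ts)\,dt-\nabla^2f(y)\Big)\preceq\frac r{2n}\sum_i\rho_i\Pi_i.$$
By (3), these matrices form a $(\theta\bar\rho r/2)$-small family. The hypothesis and $\Delta>\epsilon$ give $\theta\bar\rho r/2\le\lambda/16$.

By Lemmas 2.3 and 4.3, the sampling errors are $(\lambda/16)$-small with probability at least $1-\delta/K$. In that event all error matrices satisfy
$$\pm\Xi\preceq\tfrac\lambda8(I+\Gamma)\preceq\tfrac14P+\tfrac\lambda8\Gamma$$
for one $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le T$. Lemma 4.4 with $\nu=\lambda$ allows at most $T$ dilations, so the phase completes.

By a union bound, all $K$ phases complete with probability at least $1-\delta$. Each makes $O(T)$ queries. A phase that samples has $\theta\Lambda/\lambda>1/40$, so it makes $O(\theta\Lambda^2\lambda^{-2}\log(2dK/\delta))$ requests. Finally, $\lambda$ halves from phase to phase and stays above $\epsilon T^2/(4R^2)$. Summing the geometric series proves the claim. ∎

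**Theorem 4.7.** *Suppose that Assumption 2.1 holds, the losses are convex, and $\epsilon\ge Cq^{3/2}\bar\rho R^3/T^{9/2}$ with $q=\log_2T+6$. The frozen variant returns $x$ with $f(x)-f^*\le\epsilon$. With probability at least $1-\delta$, it forms at most $K$ sub-sampled Hessians, and it makes $O(K^3T)$ queries and*
$$O\Big(\frac{\bar LR^2}{\epsilon T^2}\log\frac{2dK}\delta\Big)$$
*requests.*

*Proof.* Consider a phase that samples, and suppose that the event of Lemma 2.4 occurs. At a dilation we have $\mu\ge\lambda/5$ by (7). Thus
$$\pm\big(H-\nabla^2f(x_0)\big)\preceq\tfrac19\big(\nabla^2f(x_0)+\mu I\big)\preceq\tfrac18(H+\mu I)\preceq\tfrac18P,$$
where the second inequality follows from the first. Lemma 4.5 then gives $\pm\Xi\preceq\frac14P+M$.

For $C\ge72\cdot320$, the hypothesis yields $\operatorname{tr}M\le\Delta/(160r^2)=\lambda T/40$. Since $H\succeq0$, Lemma 4.4 applies with $\nu=\lambda/5$. It allows at most $T$ dilations, so the phase completes.

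The phase makes $O(K^2T)$ queries. As $\bar L/\lambda>1/40$, it makes $O(\bar L\lambda^{-1}\log(2dK/\delta))$ requests. We conclude as in Theorem 4.6. ∎

## 5 Worst-Case Complexity

If the sampling fails, a phase may abort. This affects the cost of the method but not the accuracy of its output.

**Theorem 5.1.** *Under Assumption 2.1, for every input $T$ and every sequence of sampled indices, Algorithm 1 returns $x$ with $f(x)-f^*\le\epsilon$ after*
$$O\Big(K\Big(T+\min\Big\{\Big(\frac{\bar LR^2}\epsilon\Big)^{1/2},\Big(\frac{k\bar LR^2}\epsilon\Big)^{1/3}\Big\}\Big)\Big)$$
*iterations. If $\epsilon\ge160\,\theta\bar LR^2/T^2$, it makes no request.*

*Proof.* The inequality $\epsilon\ge160\theta\bar LR^2/T^2$ makes all remaining phases sample-free, and these never abort. The inequality holds as soon as $T$ exceeds a constant multiple of the minimum in the statement, so $T$ is not doubled after that point. By Lemma 4.3, the costs of the aborted phases are bounded by a geometric series, and there are $K$ completed phases. ∎

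For the tracking variant, this guarantee does not require convex components.

## 6 Lower Bounds

The two lower bounds on $N$ hide the null vector of a random matrix. Let $m$ be a positive multiple of $1000$ and let $D=m+1$. For $G\in\mathbb R^{m\times D}$, write $W=G^\top G$ and define
$$\mathcal G=\big\{G:\ \|W\|\le18D,\ \text{and }G(x,1)=0\text{ for some }x\in\mathbb R^m\text{ with }\|x\|^2\le2400D\big\}.$$
Put $\sigma=R/\sqrt{2400D}$ and $\hat x=(x,\sigma)$. For $G\in\mathcal G$, the function $x\mapsto\hat x^\top W\hat x$ vanishes at a point of norm at most $R$.

**Lemma 6.1.** *Fix $\frac12I\preceq\Omega\preceq\frac32I$, and let the rows of $G$ be independent with law $\mathcal N(0,\Omega^{-1})$.*

*(i) We have $G\in\mathcal G$ with probability at least $0.95$.*

*(ii) Suppose that a randomized procedure knows $\Omega$ and the first $m/2$ rows of $G$, and adaptively computes at most $m/1000$ products $Wv$. Suppose that the last of these vectors $v$ has $v_D=1$. Then for this vector, $v^\top Wv\le1/15$ with probability at most $0.1$.*

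The next two theorems hold even if the queries are unrestricted and each request reveals the entire function $f_i$.

**Theorem 6.2.** *For every $(T,N)$-method and every $k$, there is an instance with quadratic components on which, with probability at least $1/2$, the error is at least*
$$\frac c{\log^3(2NT)}\cdot\frac{LR^2}{T^2}\min\Big\{\theta,\sqrt{\frac\theta N}\Big\}.$$

*Proof.* Replace $k$ by $\min\{k,T\}$, so that $\theta=k/T$. Put
$$q=\lceil C\log(2NT)\rceil,\qquad m=1000(qT+1),\qquad N_1=\max\{N,\lceil D/k\rceil\},$$
$$N_2=kN_1,\qquad\beta=\frac1{36\sqrt{N_2D}}.$$
For $C$ large enough,
$$k2^{-q}+3D^2e^{-D/4}\le\frac1{200N_1}.\tag{8}$$

*The objective.* Draw $G$ from the density proportional to
$$\exp\Big(-\frac{1-\beta N_2}2\operatorname{tr}W\Big)\det(I+\beta W)^{-N_2/2}\,\mathbf 1\{G\in\mathcal G\}.\tag{9}$$
This can be normalized because $\mathcal G$ is bounded and has positive measure. Since $N_2\ge D$, we have $\|\beta W\|\le1/2$. Define
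$$\Sigma=(I+\beta W)^{-1},\qquad A=\sum_{j=1}^q(-1)^{j+1}(\beta W)^j.$$
The alternating series bounds give $A\succeq\beta W/2$ and $\|A-(I-\Sigma)\|\le2^{-q}$. Moreover, $A$ and $W$ have the same kernel.

*The components.* Let $n_1\ge N_1$ be a large multiple of $D$, and put $n_0=100N_1n_1$ and $n=n_0+n_1$. Given $G$, generate $n_0$ independent *regular* matrices $A_i$ as follows. Draw $k$ independent vectors $a\sim\mathcal N(0,\Sigma)$ and form $-\sum aa^\top$. Replace the result by zero if its norm exceeds $9D$.

By the Gaussian bound (13), the replacement has probability at most $2e^{-D/2}$. The squared norm before replacement has expectation at most $3D^4$. By the Cauchy–Schwarz inequality, $\|\mathbb EA_i+k\Sigma\|\le3D^2e^{-D/4}$.

Let $Y=n_0k(A-I)-\sum_{i\le n_0}A_i$. By (8), $\|\mathbb EY\|\le n_1/2$. The summands are independent and bounded, so for $n_1$ large enough Chebyshev's inequality gives $\|Y\|\le n_1$ with probability at least $0.99$, uniformly in $G$.

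Split each of the $D$ terms in the spectral decomposition of $Y$ into $n_1/D$ equal parts. This gives $n_1$ *correcting* matrices of rank at most one, whose norms are at most $D$ when $\|Y\|\le n_1$. Arrange all $n$ matrices in uniformly random order, and set
$$f_i(x)=\frac L{18D}\hat x^\top A_i\hat x,\qquad\omega=\frac{Lkn_0}{9Dn}.$$
Then
$$f(x)=\frac\omega2\big(\hat x^\top A\hat x-\sigma^2\big),\qquad f(x)-f^*\ge\frac{\omega\beta}4\hat x^\top W\hat x.\tag{10}$$
Assumption 2.1 holds whenever $\|Y\|\le n_1$.

*What the requests reveal.* By (10), $f$ depends on $G$ alone, so the queries carry no information about the order. Hence the method requests a correcting component with probability at most $N_1n_1/(n-N_1)\le0.01$.

Until it does so, each new request returns an independent regular matrix. Outside an event of probability $0.01$, we can therefore simulate the method from products with $W$ and from $N_2$ independent vectors $a_j\sim\mathcal N(0,\Sigma)$ given in advance. Each query costs $q$ products.

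*The posterior.* Put $S=\sum_ja_ja_j^\top$. As a function of $G$, the likelihood of the $a_j$ is proportional to
$$\det(I+\beta W)^{N_2/2}\exp\big(-\tfrac\beta2\operatorname{tr}(SW)\big).$$
The determinant cancels the one in (9). Thus the posterior density of $G$ is proportional to
$$\exp\big(-\tfrac12\operatorname{tr}(\Omega W)\big)\mathbf 1\{G\in\mathcal G\},\qquad\Omega=I+\beta(S-N_2I).$$
For each $G\in\mathcal G$, (13) gives $\|S-N_2\Sigma\|\le8\sqrt{N_2D}$ with probability at least $0.99$. In that event,
$$\|\Omega-I\|\le8\beta\sqrt{N_2D}+18\beta^2N_2D=\frac8{36}+\frac{18}{36^2}<\frac12.$$
The posterior is then exactly the law in Lemma 6.1, conditioned on $\mathcal G$.

*Conclusion.* Let $x$ be the output, and append one product with $\hat x/\sigma$. The simulation uses at most $qT+1=m/1000$ products. By Lemma 6.1, the posterior probability that $\hat x^\top W\hat x\le\sigma^2/15$ is at most $0.1/0.95$.

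The exceptional events have total probability below $1/2$. Outside them the instance is valid, and by (10) the error is at least
$$\frac{\omega\beta\sigma^2}{60}\ge c\,\frac{LR^2}{D^2}\sqrt{\frac k{N_1D}}\ge c\,\frac{LR^2}{D^2}\min\Big\{\frac kD,\sqrt{\frac k{ND}}\Big\}.$$
Since $D=O(qT)$, averaging over the valid instances proves the theorem. ∎

The term $\frac\omega2\|x\|^2$ is not essential here. It is an average of $\lceil m/k\rceil$ known quadratics, each of rank at most $k$ and curvature at most $L$. These can be made into half of the components, which only halves $f$. Thus the bound also holds with $\omega=0$.

**Theorem 6.3.** *For every $(T,N)$-method, there is a least squares instance on which, with probability at least $1/2$, the error is at least $cLR^2/(T^2(T+N))$.*

*Proof.* Take $m=1000(T+1)$, $n=41N+m$ and $\omega=0$. Let $G$ have independent standard Gaussian rows $g_j$. Place the $m$ functions $\frac L{36D}(g_j^\top\hat x)^2$ at uniformly random distinct indices, and let all other components be zero. Then
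$$f(x)=\frac L{36Dn}\hat x^\top W\hat x.$$
If $G\in\mathcal G$, Assumption 2.1 holds and $f^*=0$.

The queries are independent of the placement. Each newly requested index therefore carries a row with conditional probability at most $m/(n-N)\le m/(40N)$. By Markov's inequality, more than $m/2$ rows are found with probability at most $0.05$.

Since the rows are exchangeable given $W$, we may assign them in the order in which they are found. Outside the event above, the method is then simulated from the first $m/2$ rows and one product with $W$ per query.

Append one product for the output and apply Lemma 6.1 with $\Omega=I$. With probability at least $0.8$, the instance is valid and the error is at least $L\sigma^2/(540Dn)$, which has the stated order. ∎

It remains to treat unlimited $N$. We adapt the chain of Arjevani et al. (2019), using a random rotation as in Woodworth and Srebro (2016).

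**Theorem 6.4.** *For every $(T,\infty)$-method and every $k$, there is an instance with convex components on which, with probability at least $1/2$, the error is at least*
$$c\,\theta\min\Big\{\frac{\rho R^3}{T^{7/2}},\frac{LR^2}{T^2}\Big\}.$$

*Proof.* In this proof, let $m=T+1$, $h=R/(3m^{3/2})$ and $\kappa=\min\{Lh^2/4,\rho h^3/8\}$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $\psi''(t)=\min\{(t-1)_+,1\}$. For uniformly random orthonormal vectors $v_1,\dots,v_m\in\mathbb R^d$, put
$$t_1(x)=3m-v_1^\top x/h,\qquad t_j(x)=(v_{j-1}-v_j)^\top x/h\quad(2\le j\le m).$$
Divide the terms $\kappa\psi(t_j(x))$ into $n=\lceil m/k\rceil$ groups of at most $k$ terms. Let $f_i$ be the sum of group $i$, and take $\omega=0$.

The linear part of $x\mapsto(t_j(x))_j$ has norm at most $2$. Hence $\nabla^2f_i$ is bounded by $4\kappa/h^2\le L$ and is Lipschitz with constant $8\kappa/h^3\le\rho$. The point $3mh\sum_jv_j$ has norm $R$ and value $f^*=0$.

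Regard the output as query number $m$. Consider an auxiliary run in which query $l$, and all requests at that point, are answered using only the first $l$ terms. Its query $x^{(l)}$ depends only on the random seed and on $v_1,\dots,v_{l-1}$. Therefore
$$\mathbb E(v_j^\top x^{(l)})^2\le\frac{49R^2}{d-m}\qquad(j\ge l).$$
For $d\ge Cm^5$, Markov's inequality and a union bound give $|v_j^\top x^{(l)}|\le h/2$ for all $j\ge l$, with probability at least $1/2$.

In that event the omitted terms vanish at the queries, together with their first two derivatives, so the auxiliary run is the true run. At the output, $\sum_jt_j\ge3m-\frac12\ge2m$. By Jensen's inequality the error is at least $\kappa m\psi(2)/n\ge\kappa\min\{m,k\}/12$, which has the stated order. ∎

*Proof of Theorem 1.1.* The lower bound follows from Theorems 6.2 and 6.4 in case (a), and from Theorems 6.3 and 6.4 in case (b).

For the upper bound in case (a), round $T$ up to a power of two and take $\epsilon=C\mathcal E$. If $\theta\le\sqrt{\theta/N}$, Theorem 5.1 applies and no request is made. Otherwise Theorem 4.6 gives $\tilde O(N)$ requests.

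In case (b), take $\epsilon=\mathcal E$ and run the frozen variant with a power of two of order $CT\log(2T)$. If $\mathcal E\ge LR^2/(2T^3)$, Theorem 5.1 applies and no request is made. Otherwise $N>T$, and the minimum in $\mathcal E$ is its first term. Theorem 4.7 then gives $\tilde O(N)$ requests.

In both cases $K=O(\log(2NT))$, and if $\epsilon\ge LR^2$ the point $0$ already suffices. ∎

## 7 Concluding Remarks

We have determined how exact gradients trade against sampled Hessians for convex sums of nonconvex functions, for linear models, and for linear models with convex losses. In each case the whole run costs, up to logarithms, as many samples as one Hessian estimate of the required accuracy, and this many are necessary even for quadratics.

These results concern oracle complexity when $n$ is unrestricted. Each iteration solves an auxiliary convex program, and we make no claim about running time in practice. Three questions remain open here: the sharp dependence on $\rho R/L$ for nonconvex components when this ratio is large, the trade-off for a prescribed moderate $n$, and the full trade-off for convex components of high rank.

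## Appendix A. Proofs in Section 2

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). Let $Y_j$ be a martingale of symmetric $d\times d$ matrices with $Y_0=0$. Suppose that its increments have norm at most $a$ and its predictable quadratic variation has norm at most $v$. Then
$$\operatorname{Prob}\Big(\max_j\|Y_j\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+at/3}\Big).\tag{11}$$

**Proof of Lemma 2.3.** Since $b/\tau=N/T$, at most $27N$ indices are drawn, and each needs at most two requests. An index $i$ contributes
$$X=\frac{\nabla^2f_i(y_0)}{Nnp_i}\qquad\text{or}\qquad X=\frac{\nabla^2f_i(y_j)-\nabla^2f_i(y_{j-\tau})}{bnp_i}.$$
In both cases $X=\Pi_iX\Pi_i$ and $\|X\|\le10\Lambda/N$. When $\tau$ divides $j$, the error $H_j-\nabla^2f(y_j)$ is the sum of the conditionally centered contributions so far.

Let $V=I+(T/k)\sum_ip_i\Pi_i$ and $\tilde X=V^{-1/2}XV^{-1/2}$. Since $V\succeq I$,
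$$\tilde X^2\preceq V^{-1/2}X^2V^{-1/2}\preceq\frac{100\Lambda^2}{N^2}V^{-1/2}\Pi_iV^{-1/2}.$$
By (3), the conditional expectation of the right side has norm at most $100\theta\Lambda^2/N^2$. Apply (11) with $a=20\Lambda/N$, $v=2700\theta\Lambda^2/N$ and $t=\zeta/2$. With probability at least $1-\delta$, we get $\pm(H_j-\nabla^2f(y_j))\preceq\frac\zeta2V$ at all update times.

Between updates, the true Hessian changes in norm by at most $10\bar\rho R(\tau-1)/T\le10\Lambda/N\le\zeta/2$. ∎

**Proof of Lemma 2.4.** Let $V=\nabla^2f(x)+\frac\lambda5I$. The matrices
$$\tilde X=\frac{V^{-1/2}\nabla^2f_i(x)V^{-1/2}}{|\mathcal S|np_i},\qquad i\in\mathcal S,$$
satisfy $0\preceq\tilde X\preceq aI$ with $a=5\bar L/(\lambda|\mathcal S|)$. Their expectations sum to at most $I$, so $\sum\mathbb E\tilde X^2\preceq aI$. Apply (11) with $v=a$ and $t=1/9$. ∎

## Appendix B. Proofs in Section 4

For a convex $C^2$ function $\varphi$, define the Jensen gap
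$$J_\varphi(x,y)=\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)=\int_0^1\min\{t,1-t\}\,\frac{d^2}{dt^2}\varphi(x+t(y-x))\,dt.\tag{12}$$
The integral shows that $0\le J_\varphi(x,\frac{x+y}2)\le J_\varphi(x,y)$.

**Proof of Lemma 4.1.** *Algorithm 3.* The optimality conditions give $\nu\ge0$ with
$$\nabla f(y)+Hs=-\nu Bs,\qquad\nu(\|s\|_B-r)=0.$$
Thus $g=\nabla f(u)=e-\nu Bs$, and
$$-g^\top s-r\|g\|_{B^{-1}}\ge\nu\|s\|_B(\|s\|_B-r)-2r\|e\|_{B^{-1}}=-2r\|e\|_{B^{-1}}.$$
If there is no success and $\|e\|_{B^{-1}}\le\lambda r/2$, the left side of (5) is at least $f(u)-\eta>f(x)-2\eta$, and a cut is returned. So a dilation is returned only if $\|e\|_{B^{-1}}>\lambda r/2\ge\lambda\|s\|_B/2$. This is (6) for $P=\lambda B$, and it forces $s\ne0$.

*Algorithm 4.* In the frozen variant, $0\preceq H\preceq2\bar LI$ for every sample. We claim that throughout the routine
$$F_\mu(w)\le5\mu r^2.$$
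This holds initially.

Suppose that line 3 halves $\mu$, and put $t=\|w-y\|_B/r$. From $g=\nabla f(w)=\nabla F_\mu(w)-\mu B(w-y)$ we get
$$g^\top(y-w)\ge\mu r^2(t^2-t),\qquad r\|g\|_{B^{-1}}\le\mu r^2(1+t).$$
Since (5) failed, $E(w)<\mu r^2(1+2t-t^2)$. Hence
$$F_{\mu/2}(w)<\mu r^2\big(1+2t-\tfrac34t^2\big)\le\tfrac73\mu r^2\le5(\mu/2)r^2.$$

Suppose that line 4 accepts a step. Then $\nabla F_\mu(w+s)=(1-\alpha)\nabla F_\mu(w)+e$ with $\|e\|_{P^{-1}}\le\frac12\|s\|_P$. Therefore $\|\nabla F_\mu\|_{P^{-1}}$ is multiplied by at most $1-\alpha/2$. By convexity,
$$F_\mu(w+s)-F_\mu(w)\le\nabla F_\mu(w+s)^\top s\le\Big(\frac12-\frac{1-\alpha}\alpha\Big)\|s\|_P^2\le-\frac12\|s\|_P^2.$$
This proves the claim.

If line 1 is passed, then $0\le J_f(x,w)<E(w)-\eta$. Together with the claim, this gives (7) and $\|w-y\|_B\le\sqrt{10}\,r$. Steps have length at most $r$, so all trial points lie within $5r$ of $y$.

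It remains to count the passes. By convexity and $\|z-x^*\|\le3R$,
$$E(y)\le2\eta+\frac{f(z)-f^*}T\le\eta\Big(2+\frac{36\bar LR^2}\Delta\Big).$$
In view of (7), $\mu$ takes $O(K)$ values.

Fix one value of $\mu$, and disregard the last step of the routine. Then $F_\mu$ stays in $(0,5\mu r^2]$. A step with $\alpha<1/2$ has $\|s\|_P^2\ge\mu r^2$, so there are at most ten such steps. A step with $\alpha=1/2$ decreases $F_\mu$ by at least $\frac18\|\nabla F_\mu\|_{P^{-1}}^2$, so it starts with $\|\nabla F_\mu\|_{P^{-1}}^2\le40\mu r^2$. It also multiplies this norm by at most $3/4$.

Since $P\preceq(2\bar L+\mu)B$, the test in line 3 is met after $O(\log(2+\bar L/\mu))=O(K)$ steps. Each pass makes $O(1)$ queries. ∎

**Proof of Lemma 4.2.** Rescale so that $\gamma=1$. Let $(z,Q)$ and $(z',Q')$ be optimal before and after the cut, with values $\Phi$ and $\Phi'$. We construct an ellipsoid in the convex hull of these two whose potential is at most
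$$\tfrac12(\Phi+\Phi')-\log\tfrac98.$$
This hull lies in $\mathcal K$, so the optimality of $\Phi$ then gives $\Phi'-\Phi\ge2\log\frac98>\frac15$.

Put
$$F=Q^{1/2},\qquad S=(F^{-1}Q'F^{-1})^{1/2},\qquad\bar z=\frac{z+z'}2,\qquad w=\frac{z-z'}2.$$
Then $Q'=FS^2F$ and $\|\bar z\|^2+\|w\|^2=\frac12(\|z\|^2+\|z'\|^2)$. The two ellipsoids have support functions $v^\top z+\|Fv\|$ and $v^\top z'+\|SFv\|$.

*Case 1: $S$ has an eigenvalue at most $1/2$.* Let $\bar Q=F(\frac{I+S}2)^2F$. By the triangle inequality, the support function of $\mathrm{El}(\bar z,\bar Q)$ is at most the average of the two above. Also $\bar Q\preceq\frac12(Q+Q')$. In terms of the eigenvalues $s_j$ of $S$,
$$\log\det\bar Q-\tfrac12\log(\det Q\det Q')=\sum_j\log\frac{(1+s_j)^2}{4s_j}\ge\log\frac98.$$
So $\mathrm{El}(\bar z,\bar Q)$ has the required properties.

*Case 2: $S\succ\frac12I$.* Let $G=FSF$. Then $G\preceq\frac12(Q+Q')$, $\det G=(\det Q\det Q')^{1/2}$, and $v^\top Gv\le\|Fv\|\|SFv\|$ for all $v$.

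Let $h(v)\ge0$ be the support function of the hull translated by $-\bar z$. We have $h(v)-v^\top w\ge\|Fv\|$ and $h(v)+v^\top w\ge\|SFv\|$. Multiplying gives $h(v)^2\ge v^\top(G+ww^\top)v$. Hence $\mathrm{El}(\bar z,G+ww^\top)$ lies in the hull. Its potential is at most
$$\tfrac12(\Phi+\Phi')-\log(1+w^\top G^{-1}w).$$
The new ellipsoid respects the cut, which means $2g^\top w\ge\|SFg\|$. Therefore
$$w^\top G^{-1}w\ge\frac{(g^\top w)^2}{g^\top Gg}\ge\frac{\|SFg\|}{4\|Fg\|}\ge\frac18.\qquad∎$$

**Proof of Lemma 4.3.** Each success lowers $f(x)$ by at least $\Delta/(8T)$, so there are at most $8T$ successes. Since $\Phi(\mathbb R^d)=0$, Lemma 4.2 allows at most $15T+1$ cuts. There are at most $T+1$ dilations. The total is at most $26T$.

If $\|x\|\le7R$, then $\|y\|\le7R-5R/T\le7R-5r$. By Lemma 4.1 and induction, all queries and iterates stay in the ball of radius $7R$. In the tracking variant, the base point moves by at most $r+9R/T\le10R/T$ after a success, and by at most $4R/T$ otherwise.

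Now suppose that the phase completes with $f(x)-f^*>\Delta/2$. By monotonicity, this inequality held throughout the phase. At a cut, let $\ell(v)=f(u)+g^\top(v-u)$. Using $\ell\le f$ and (5),
$$\ell(z)=T\ell(y)-(T-1)\ell(x)\ge f(x)-\frac\Delta2+\gamma\|g\|_{B^{-1}}>\ell(x^*)+\gamma\|g\|_{B^{-1}}.$$
Thus $g\ne0$, and the half-space of the cut contains $\mathrm{El}(x^*,B^{-1})$.

The matrix $B$ only increases, so the final $\mathcal K$ contains $\mathrm{El}(x^*,B^{-1})$ for the final $B$. Each of the at most $T$ dilations multiplies $\det B$ by at most $4$. Therefore
$$\Phi(\mathcal K)\le\frac{R^2}{\gamma^2}+\log\det B\le T+T\log4<3T.$$
Neither condition for completion can have been met, which is a contradiction. ∎

**Proof of Lemma 4.4.** Consider a dilation. Let $v_1$ and $v_2$ be $P^{-1}e$ and $s$, scaled to unit $P$-norm. By (6) and polarization,
$$\frac12<v_1^\top\Xi v_2\le\frac14+\frac12\big(\|v_1\|_M^2+\|v_2\|_M^2\big).$$
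So one of these vectors, say $v$, has $\|v\|_M^2>\frac14\|v\|_P^2\ge\frac\nu4\|v\|_B^2$.

The update replaces $B^{-1}$ by $B^{-1}-\frac12UU^\top$, and $v$ lies in the range of $U$. Hence $\operatorname{tr}(B^{-1}M)$ falls by $\frac12\operatorname{tr}(U^\top MU)\ge\nu/8$. This quantity starts at $\operatorname{tr}M$ and stays nonnegative, which proves the first claim.

In a sample-free phase, (3) gives
$$\pm\Xi\preceq\frac1n\sum_iL_i\Pi_i\preceq\frac\lambda{40}(I+\Gamma),\qquad\operatorname{tr}\Gamma\le T.$$
Both routines have $P\succeq\frac\lambda5B$. Taking $M=\lambda\Gamma/40$ and $\nu=\lambda/5$ shows that there are at most $T$ dilations. ∎

**Proof of Lemma 4.5.** *One loss.* We first show that for all $x',x''$ and all $h>0$,
$$\big|\phi_i''(a_i^\top x')-\phi_i''(a_i^\top x'')\big|\le\rho_ih+\frac8{h^2}J_{f_i}(x',x'').\tag{$*$}$$
If the two arguments differ by at most $h$, this is the Lipschitz condition.

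Otherwise, let $t$ be either argument. Keep only the part of the integral (12) in which the argument of $\phi_i''$ is within $h/2$ of $t$. This gives
$$J_{f_i}(x',x'')\ge\int_0^{h/2}v\,(\phi_i''(t)-\rho_ih)\,dv=\frac{h^2}8(\phi_i''(t)-\rho_ih).$$
So both second derivatives lie between $0$ and the right side of $(*)$.

*The total Jensen gap.* Let $u$ be the point returned at success number $l$. By the choice of $x_l$, and because $f(u)\le f(x_{l^-})$,
$$J_f(x_{l^-},x_l)\le J_f(x_{l^-},u)\le2\big(f(x_{l^-})-f(x_l)\big).$$
For a fixed value of $l-l^-$, the intervals $(l^-,l]$ are disjoint. Since $l\le8T$, there are at most $q-2$ such values. The sequence $f(x_l)$ is decreasing and falls by at most $\Delta$ in total. Hence
$$\sum_lJ_f(x_{l^-},x_l)\le2q\Delta.$$

*The dominating matrix.* Put $h=72\sqrt q\,r$ and
$$M=\frac1n\sum_i\Big(q\rho_ih+\frac8{h^2}\sum_lJ_{f_i}(x_{l^-},x_l)\Big)a_ia_i^\top.$$
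Since $\frac1n\sum_iJ_{f_i}\le J_f$, we have $\operatorname{tr}M\le q\bar\rho h+16q\Delta/h^2$, which gives the stated bound.

Consider a dilation at which the iterate is $x_l$. The chain $l,\ l^-,\ (l^-)^-,\dots$ reaches $0$ in at most $q-2$ links. Apply $(*)$ to each of these links and to the pair $(x_l,w)$. For the pair $(w,w+ts)$, use the Lipschitz condition and $\|s\|\le r\le h$. Summing over the links and averaging over $i$ yields
$$\pm\big(\nabla^2f(w+ts)-\nabla^2f(x_0)\big)\preceq M+\frac8{h^2}J_f(x_l,w)\,I.$$
By (7), the last coefficient is at most $40\mu r^2/h^2\le\mu/8$. ∎

## Appendix C. Proofs in Section 6

We use the following bound (Vershynin, 2012, Corollary 5.35). If $Z$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then with probability at least $1-2e^{-t^2/2}$,
$$\text{all singular values of }Z\text{ lie within }\sqrt b+t\text{ of }\sqrt a.\tag{13}$$
We always take $t=\sqrt D$, transposing $Z$ when necessary.

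**Proof of Lemma 6.1.** Write $G=G_0\Omega^{-1/2}$, where $G_0$ is standard Gaussian.

(i) By (13), $\|W\|\le2\|G_0\|^2\le18D$ except with probability $2e^{-D/2}$.

The kernel of $G$ has the same law as the span of $\Omega^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$. By Chebyshev's inequality, $\|\Omega^{1/2}\xi\|^2\le3D$ except with probability $2/D$. The last coordinate of this vector is Gaussian with variance at least $1/2$, so its square is at least $1/800$ except with probability $0.04$.

Dividing by the last coordinate gives a null vector as in the definition of $\mathcal G$. Since $D>1000$, the three exceptional probabilities sum to less than $0.05$.

(ii) After the substitution $v\mapsto\Omega^{-1/2}v$, the procedure computes products with $W_0=G_0^\top G_0$. Its last vector satisfies $u^\top v=1$, where $u=\Omega^{1/2}e_D$ and $\|u\|^2\le3/2$.

Condition on the random seed and on the known rows. Products with $W_0$ are then equivalent to products with $Z^\top Z$, where $Z$ consists of the $\nu=m/2$ hidden rows. By orthogonalizing and padding, we may assume that there are exactly $t=m/1000$ products, with orthonormal vectors.

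Rotate the first of these vectors to $e_1$, and write $Z=[z_1,Z']$. Put
$$X=\|z_1\|^2,\qquad\xi=\frac{Z'^\top z_1}{\|z_1\|},\qquad W'=Z'^\top\Big(I-\frac{z_1z_1^\top}X\Big)Z'.$$
By rotational invariance these three objects are independent. Moreover $X\sim\chi^2_\nu$, the vector $\xi$ is standard Gaussian, and $W'$ is a Wishart matrix with $\nu-1$ degrees of freedom. We also have
$$Z^\top Z=\begin{pmatrix}\sqrt X\\\xi\end{pmatrix}\begin{pmatrix}\sqrt X\\\xi\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&W'\end{pmatrix}.$$
Thus the first answer is equivalent to $(X,\xi)$, and all later products reduce to products with $W'$.

By induction, the transcript is a function of independent variables $X_j\sim\chi^2_{\nu-j+1}$, $j\le t$, and independent standard Gaussian vectors. This function does not depend on $\nu$.

Now run the same procedure with two additional hidden rows. This only raises the degrees of freedom of each $X_j$ by two. The likelihood ratio is $\prod_jX_j/(\nu-j+1)$, and its second moment under the original law is
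$$\prod_{j=1}^t\Big(1+\frac2{\nu-j+1}\Big)\le e^{2/499}.$$
Hence the total variation distance between the two transcripts is at most $\frac12(e^{2/499}-1)^{1/2}<0.05$.

Remove the conditioning. With $m+2$ rows, the minimum of $v^\top W_0v$ subject to $u^\top v=1$ has the law of $\chi_2^2/\|u\|^2$. Indeed, after rotating $u$ to the last axis, $\|u\|^2$ times this minimum is the squared distance in $\mathbb R^{m+2}$ from the last column to the span of the other $m$ columns.

This minimum is at most $1/15$ with probability at most $\operatorname{Prob}(\chi^2_2\le1/10)<0.05$. The value $v^\top W_0v$ for the last vector is determined by the transcript and the known rows. So in the original experiment it is at most $1/15$ with probability less than $0.1$. ∎
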